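# The diameter of the normalized tensor train manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit-norm tensor trains of fixed rank form a Riemannian submanifold of a sphere. We ask how far apart two of its points can be when distance is measured inside the manifold. For complex tensors of order $d$, mode size $n\ge2$, and TT ranks $\min\{r,n^k,n^{d-k}\}$, we prove that the diameter is $1+\sqrt{d/r}$ up to absolute constant factors. When $n$, $r$, and $d/r$ all tend to infinity, the diameter is $(2+o(1))\sqrt{d/r}$, and two independent normalized tensor trains with Gaussian cores are at this distance with probability tending to one. The upper bounds come from randomized curves that lower many ranks simultaneously. The lower bounds come from a differential inequality for a single core.

## 1. Introduction

The tensor train (TT) format [12] represents a tensor of order $d$ by a chain of small cores. Peng, Zhu, Gao, Wang, and Yuan [13] introduced the normalized tensor train (NTT) decomposition and developed optimization methods on the manifold

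$$\mathcal N_{\mathbf r}=\{\mathcal X\in(\mathbb C^n)^{\otimes d}:\ \operatorname{rank}_{\rm TT}(\mathcal X)=\mathbf r,\ \|\mathcal X\|=1\}.$$

Throughout, $n,d\ge2$, $r\ge1$, and $r_k=\min\{r,n^k,n^{d-k}\}$. This is the TT rank of a generic train whose bond sizes are capped at $r$.

We regard $\mathcal N_{\mathbf r}$ as a real submanifold with the Frobenius metric. The distance $\operatorname{dist}(\mathcal X,\mathcal Y)$ is the infimum of the lengths of curves in $\mathcal N_{\mathbf r}$ from $\mathcal X$ to $\mathcal Y$. Without the norm constraint, two unit tensors are at distance at most $2$, because a curve may pass arbitrarily close to the origin. Normalization removes this shortcut, which raises the question:

*What is the diameter of $\mathcal N_{\mathbf r}$, and how does it depend on the order and the rank?*

### 1.1. Applications

**Geometric methods.** A flow on $\mathcal N_{\mathbf r}$ must travel at least the distance from its initial guess to its solution. The diameter is the worst case of this quantity, and the distance between random tensors describes a random start with a random target.

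**Quantum speed limits.** The Fubini–Study length of a Schrödinger evolution is the time integral of its energy uncertainty [1]. Ignoring the global phase changes distances on $\mathcal N_{\mathbf r}$ by at most $\pi$. Lower bounds on the distance are therefore speed limits for evolutions with fixed bond dimensions.

### 1.2. Related work and motivation

The local geometry of fixed-rank tensor trains was developed in [3, 6], and its normalized version in [13]. Rosana and Schmidt [15] used volume computations to study the degree of TT varieties.

Intrinsic distances have been studied in two extreme cases. For matrices, Kerner, Pedersen, and Ruas [9] proved that they are comparable to Frobenius distances. For real rank-one tensors, Jacobsson, Swijsen, Van der Veken, and Vannieuwenhoven [8] computed them through a covering by a product of spheres. This product structure gives a diameter of order $\sqrt d$ when $r=1$. Jacobsson [7] obtained geodesics for sufficiently low TT ranks, but in a different metric. To our knowledge, the growth of the diameter with $d$ has not been determined for any $r\ge2$.

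Two difficulties arise when $r\ge2$. First, truncating one bond after another adds up the individual lengths, whereas the velocities of simultaneous truncations need not be orthogonal. Second, the metric degenerates in the core coordinates, so a curve can shrink a singular value and then change part of a core almost for free.

### 1.3. Contributions

First, we prove in Theorems 3.4 and 4.4 that, for all $n,d\ge2$ and $r\ge1$,

$$\max\Big\{\pi,\ \frac1{520}\sqrt{\frac dr}\Big\}\ \le\ \operatorname{diam}\mathcal N_{\mathbf r}\ \le\ \pi+\pi\sqrt{\frac dr}.$$

In particular, the diameter stays bounded exactly when $d/r$ does.

Second, the same theorems give the sharp constant

$$\operatorname{diam}\mathcal N_{\mathbf r}=(2+o(1))\sqrt{d/r}\qquad\text{as }\min\{n,r,d/r\}\to\infty .$$

In this regime, a route that is asymptotically optimal in the worst case lowers the maximal rank by one, passes through a rank-one tensor, and raises the rank again.

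Third, in the same regime, a pair of independent Gaussian tensor trains attains the diameter asymptotically (Theorem 5.1). Table 1 shows how the answer depends on the constraints.

| Curves are confined to | Largest distance between points of $\mathcal N_{\mathbf r}$ |
|---|---|
| TT rank $\mathbf r$, any norm | $2$ |
| unit norm, ranks at most $r+1$ | $\pi$ |
| unit norm, TT rank $\mathbf r$ | $\Theta(1+\sqrt{d/r})$ |

*Table 1. The second row follows from the great-circle argument in the proof of Theorem 3.4.*

### 1.4. Organization

Section 2 collects notation and two lemmas on curves. Upper and lower bounds are proved in Sections 3 and 4. Section 5 treats random tensors, and Section 6 lists the remaining questions.

## 2. Preliminaries

### 2.1. Notation for tensor operations

The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A density matrix is positive semidefinite with trace one. We write $\mathcal X=[\![U_1,\dots,U_d]\!]$ if

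$$\mathcal X(i_1,\dots,i_d)=U_1(i_1)\cdots U_d(i_d),\qquad U_k(i)\in\mathbb C^{s_{k-1}\times s_k},\quad s_0=s_d=1 .$$

The $s_k$ are the *bond sizes*. The $k$-th unfolding factors into interface matrices, $X_{\langle k\rangle}=X_{\le k}X_{\ge k+1}^\top$. Its rank is called the *rank at bond $k$*.

For cores $U,V$ and matrices $G,H$, the core $GUH$ has slices $GU(i)H$, the matrix $\mathrm L(U)$ stacks the slices of $U$ vertically, and

$$U\star V=\sum_iU(i)V(i)^\dagger .$$

A core $U$ is left-orthogonal if $\mathrm L(U)^\dagger\mathrm L(U)=I$. A core $V$ is right-orthogonal if $V\star V=I$, and then $\|B\star V\|\le\|B\|$ for every $B$.

A decomposition is *minimal* if its bond sizes equal the ranks. Two minimal decompositions of a tensor differ by a gauge transformation $U_k\mapsto G_{k-1}^{-1}U_kG_k$ [3, 6]. A unit tensor has a minimal decomposition with all $d$ cores left-orthogonal [13].

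### 2.2. Curves of tensor trains

We first recall the standard expression of the metric; cf. [3, 13].

**Lemma 2.1.** *Let $\mathcal Z(t)$ have $C^1$ left-orthogonal cores with $\mathrm L(U_k)^\dagger\mathrm L(\dot U_k)=0$ for all $k$. Define density matrices by $\rho_d=1$ and $\rho_{k-1}=(U_k\rho_k)\star U_k$. Then $\|\mathcal Z\|=1$ and*

$$\|\dot{\mathcal Z}\|^2=\sum_{k=1}^d\operatorname{tr}\big(\mathrm L(\dot U_k)^\dagger\mathrm L(\dot U_k)\rho_k\big).$$

*Proof.* Expand $\dot{\mathcal Z}$ by the product rule and contract inner products from the left. The terms with indices $j<k$ are orthogonal because $\mathrm L(U_j)^\dagger\mathrm L(\dot U_j)=0$. The squared norm of the $k$-th term is the $k$-th summand. ∎

We call a curve *admissible* if it consists of finitely many pieces $\mathcal Z(t)/\|\mathcal Z(t)\|$, where $\mathcal Z(t)\ne0$ has $C^1$ cores with bond sizes at most $r$. Such a curve may leave $\mathcal N_{\mathbf r}$, but over $\mathbb C$ this does not shorten distances.

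**Lemma 2.2.** *An admissible curve joining $\mathcal X,\mathcal Y\in\mathcal N_{\mathbf r}$ has length at least $\operatorname{dist}(\mathcal X,\mathcal Y)$.*

*Proof.* Padding with zeros, regard each decomposition as a point of the vector space $\mathcal P$ of cores with bond sizes $(1,r,\dots,r,1)$. We first connect any two decompositions of a nonzero tensor without changing the tensor.

If $s_k$ exceeds the rank at bond $k$, some unit vector $e$ satisfies $X_{\le k}e=0$ or $e^\dagger X_{\ge k+1}^\top=0$. Multiply $U_k$ on the right and $U_{k+1}$ on the left by $I-tee^\dagger$, for $0\le t\le1$. Then move $e$ to the last coordinate vector by unitary gauge transformations. The tensor is unchanged, and $s_k$ has decreased. Repeating this step leads to a minimal decomposition. Minimal decompositions are connected to one another because the complex general linear groups are connected.

The given curve therefore comes from a single piecewise $C^1$ path $u(t)$ in $\mathcal P$. The set $\mathcal B\subset\mathcal P$ of cores producing a TT rank other than $\mathbf r$ is a proper complex algebraic subset, so its real codimension is at least two. Hence $\{b-u(t):b\in\mathcal B,\ t\in[0,1]\}$ has measure zero.

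For small $w$ outside this set, the path $u(t)+w$ gives, after normalization, a curve in $\mathcal N_{\mathbf r}$. As $w\to0$, its length tends to the original length, and its endpoints tend to $\mathcal X$ and $\mathcal Y$ in the embedded manifold $\mathcal N_{\mathbf r}$. ∎

## 3. Upper bounds via rank reduction

### 3.1. Rotation of cores

The first construction moves several cores along the usual Grassmann geodesics [2].

**Lemma 3.1.** *Let $\mathcal X$ have left-orthogonal cores with bond sizes $s_k\le r$. For each bond $k$ in a set $\mathcal K$, let $E_k$ be an orthogonal projector on $\mathbb C^{s_k}$ with $n\dim\ker E_k\ge s_{k+1}$. There is an admissible curve $\mathcal Z(t)$, $0\le t\le1$, with bond sizes $s_k$ and $\mathcal Z(0)=\mathcal X$, such that $\mathcal Z(1)$ has rank at most $\dim\ker E_k$ at each $k\in\mathcal K$, and*

$$\|\dot{\mathcal Z}(t)\|^2\le\frac{\pi^2}4\sum_{k\in\mathcal K}\operatorname{tr}\big(E_k\tau_k(t)\big).$$

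*Here $\tau_k(t)$ is a density matrix that depends on the projectors only through the $E_j$ with $j>k$.*

*Proof.* Fix $k\in\mathcal K$, and put $Q=\mathrm L(U_{k+1})$ and $\Pi=I_n\otimes E_k$. Let $(w_j)$ be an orthonormal eigenbasis of $Q^\dagger\Pi Q$, with eigenvalues $\sin^2\theta_j$ and $\theta_j\in[0,\pi/2]$. Then

$$Qw_j=\cos\theta_j\,p_j+\sin\theta_j\,q_j,$$

where the $p_j\in\ker\Pi$ are orthonormal, and so are the $q_j\in\operatorname{range}\Pi$ with $\theta_j>0$. The dimension assumption lets us choose the $p_j$ with $\theta_j=\pi/2$.

Define $Q(t)$ by replacing $\theta_j$ with $(1-t)\theta_j$. Then $Q(t)$ is an isometry, $Q(t)^\dagger\dot Q(t)=0$, and $\Pi Q(1)=0$. The last identity gives the rank bound. Since $\theta_j\le\frac\pi2\sin\theta_j$,

$$\dot Q(t)^\dagger\dot Q(t)=\sum_j\theta_j^2w_jw_j^\dagger\preceq\frac{\pi^2}4Q^\dagger\Pi Q .$$

Move all these cores simultaneously. Lemma 2.1 gives the speed bound with $\tau_k(t)=(U_{k+1}\rho_{k+1}(t))\star U_{k+1}$, where $U_{k+1}$ is the initial core. Finally, $\rho_{k+1}(t)$ depends only on the cores $k+2,\dots,d$. ∎

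### 3.2. Damping of random directions

Rotation loses a factor $\pi/2$. On short trains, a different curve avoids this loss.

**Lemma 3.2.** *Let $r\ge3$, and let $\mathcal X$ be a unit tensor with ranks at most $r$, of which $p$ equal $r$. A $C^1$ admissible curve joins $\mathcal X$ to a tensor with ranks at most $r-1$ and has length at most*

$$\sqrt p\,\arcsin(r^{-1/2})\Big(1+\frac1{r(r-2)}\Big)^{p/2}.$$

*Proof.* Take a minimal left-orthogonal decomposition and put $\theta_0=\arcsin(r^{-1/2})$. At each bond of size $r$, independently choose a uniform unit vector $e_k\in\mathbb C^r$ and insert

$$D_k(\theta)=\frac{\cos\theta}{\cos\theta_0}(I-e_ke_k^\dagger)+\frac{\sin\theta}{\sin\theta_0}e_ke_k^\dagger,\qquad0\le\theta\le\theta_0 .$$

Call the resulting tensor $\mathcal Z(\theta)$. Then $\mathcal Z(\theta_0)=\mathcal X$, and $\mathcal Z(0)$ has ranks at most $r-1$.

We have $\mathbb E\,D_k(\theta)D_k(\theta')=\cos(\theta-\theta')I$. Contraction from the left gives $\mathbb E\langle\mathcal Z(\theta),\mathcal Z(\theta')\rangle=\cos^p(\theta-\theta')$. Differentiating in both variables yields

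$$\mathbb E\|\dot{\mathcal Z}(\theta)\|^2=p.\tag{3.1}$$

To control the normalization, contract from the right. A left-orthogonal core preserves the norm of the partial product. The matrix $D_k$ multiplies its squared norm by $\operatorname{tr}(D_k^2\tau)$, where the density matrix $\tau$ depends only on the $e_j$ with $j>k$. In particular, $\mathcal Z(\theta)\neq0$ for all $\theta>0$. With $\lambda=r\sin^2\theta\in[0,1]$,

$$D_k^2=\lambda I+(1-\lambda)\frac r{r-1}(I-e_ke_k^\dagger).$$

For a fixed unit vector $v$, the variable $|e_k^\dagger v|^2$ has density $(r-1)(1-x)^{r-2}$ on $[0,1]$. Thus $\mathbb E(1-|e_k^\dagger v|^2)^{-1}=(r-1)/(r-2)$. Diagonalizing $\tau$ and using the convexity of $1/x$, we obtain

$$\mathbb E_{e_k}\frac1{\operatorname{tr}(D_k^2\tau)}\le\lambda+(1-\lambda)\frac{(r-1)^2}{r(r-2)}\le1+\frac1{r(r-2)}.$$

Successive conditioning shows that $\mathcal Z(0)\ne0$ almost surely and that

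$$\mathbb E\|\mathcal Z(\theta)\|^{-2}\le\Big(1+\frac1{r(r-2)}\Big)^p.\tag{3.2}$$

The normalized curve has speed at most $\|\dot{\mathcal Z}\|/\|\mathcal Z\|$. By (3.1), (3.2), and the Cauchy–Schwarz inequality, its expected length satisfies the stated bound. Hence some choice of the $e_k$ satisfies it. ∎

### 3.3. Diameter bounds

**Proposition 3.3 (rank reduction).** *Let $r\ge2$. Every unit tensor with ranks at most $r$ is joined to a tensor with ranks at most $r-1$ by an admissible curve of length at most $\gamma_r\sqrt{d/r}$. The constant $\gamma_r$ depends only on $r$ and satisfies*

$$\gamma_r\le\pi/2,\qquad\gamma_r\le1+O(r^{-1/4}\log r).$$

*Proof.* Apply Lemma 3.1 to a minimal decomposition, with $\mathcal K$ the set of bonds of size $r$. Let the $E_k$ be independent, uniformly chosen coordinate projectors of rank one. The dimension assumption holds because $n(r-1)\ge r$. By independence, $\mathbb E\operatorname{tr}(E_k\tau_k(t))=1/r$. Some choice therefore has $\int_0^1\|\dot{\mathcal Z}\|^2\le\pi^2d/(4r)$, which proves the first bound.

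For the second bound, let $r\ge3$, $q=\lceil\log_2r\rceil$, and $m=\lceil r^{3/2}\rceil>q$. We cut the train into blocks in $q$ rounds. Initially the ranks at the bonds $jm$, $1\le j\le d/m$, are at most $2^q$. In round $i$, take a minimal decomposition and use Lemma 3.1 to lower the ranks at all bonds $jm-i$ to at most $2^{q-i}$. This is allowed because the ranks at the bonds $jm-i+1$ are at most $2^{q-i+1}\le n2^{q-i}$. Each round has length at most $\frac\pi2\sqrt{d/m}$.

The bonds $jm-q$ now have rank one, so the tensor is a tensor product of unit blocks of order at most $2m$. Apply Lemma 3.2 to each block. Multiply each block curve by a phase so that $\langle\mathcal Z,\dot{\mathcal Z}\rangle=0$, which does not increase its speed. Parametrize it on $[0,1]$ so that its speed exceeds its length by an arbitrarily small amount at most.

For the tensor product of these curves, the squared speeds add. Up to an arbitrarily small error, the total length is at most

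$$\frac\pi2q\sqrt{\frac dm}+\sqrt d\,\arcsin(r^{-1/2})\exp\frac m{r(r-2)}=\big(1+O(r^{-1/4}\log r)\big)\sqrt{\frac dr}.\qquad∎$$

**Theorem 3.4.** *Set $\gamma_1=\pi/2$. For all $n,d\ge2$ and $r\ge1$,*

$$\operatorname{diam}\mathcal N_{\mathbf r}\le\pi+2\gamma_r\sqrt{d/r}.$$

*Proof.* For $r=1$, simultaneously rotate each factor of $\mathcal X$ to a phase multiple of the corresponding factor of $\mathcal Y$. Each angle is at most $\pi/2$, so the length is at most $\frac\pi2\sqrt d$. Correcting the global phase costs at most $\pi$.

For $r\ge2$, Proposition 3.3 moves $\mathcal X,\mathcal Y$ to tensors $\mathcal X',\mathcal Y'$ with ranks at most $r-1$. Choose a unit rank-one tensor $\mathcal W\notin\{\pm\mathcal X',\pm\mathcal Y'\}$. The great-circle arcs from $\mathcal X'$ to $\pm\mathcal W$, and from $\pm\mathcal W$ to $\mathcal Y'$, are admissible. The routes through $\mathcal W$ and through $-\mathcal W$ have total length $2\pi$, so one of them has length at most $\pi$. Now apply Lemma 2.2. ∎

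## 4. Lower bounds via mixing cores

### 4.1. Mixing and separation

In Subsections 4.1 and 4.2, the mode sizes and the TT rank are arbitrary. For a unit tensor $\mathcal X$, write

$$X_{\langle k\rangle}=L_k\Sigma_kR_k,\qquad0\le k\le d,$$

where $L_k$ has orthonormal columns, $R_k$ has orthonormal rows, and $\Sigma_k$ is invertible but not necessarily diagonal. We take $L_0=\Sigma_0=\Sigma_d=R_d=1$ and call the $L_k,R_k$ *frames*.

The frames are the interfaces of a left-orthogonal decomposition $[\![U_1,\dots,U_d]\!]$ and a right-orthogonal decomposition $[\![V_1,\dots,V_d]\!]$ of $\mathcal X$. These satisfy $U_k\Sigma_k=\Sigma_{k-1}V_k$. At a site $1<k<d$ whose two bonds have rank $r$, we drop the index $k$ and put

$$S=\sqrt r\,\Sigma_k,\qquad T=\sqrt r\,\Sigma_{k-1},\qquad C=US=TV.$$

Each of $S,T,C$ has norm $\sqrt r$. We call $C$ the *center core*.

**Definition 4.1.** Let $0<\sigma\le1$ and $\kappa\ge0$. A tensor is *$(\sigma,\kappa)$-mixing* at such a site if

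1. the singular values of $S$ and $T$ are at least $\sigma$;
2. $\|(U\Gamma)\star V\|\le\kappa\|\Gamma\|$ whenever $\langle S,\Gamma\rangle=0$;
3. $\|(VP)\star V\|_2\le(\kappa+1/r)\operatorname{tr}P$ whenever $P\succeq0$.

Two tensors are *separated* at the site if their center cores are at Frobenius distance at least $\sqrt r$ for all choices of frames.

Both notions are independent of the frames and of global phases.

### 4.2. A distance estimate

**Proposition 4.2.** *Let $\mathcal X,\mathcal Y$ be unit tensors of the same TT rank. Suppose there are $m$ sites at which they are separated and both are $(\sigma,\kappa)$-mixing. For $0<M\le\sqrt r/2$, put*

$$\Lambda=\log(1+M),\qquad\delta=\kappa M+\frac{3M^2}{2\sigma}\sqrt{\kappa+1/r}.$$

*Every smooth curve of unit tensors of that TT rank from $\mathcal X$ to $\mathcal Y$ has length at least*

$$2\sqrt{\frac mr}\cdot\frac{\sigma\Lambda-(1+\Lambda)\delta}{\Lambda+3}.\tag{4.1}$$

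*Proof.* **Moving frames.** Multiply the curve $\mathcal Z(t)$ by a phase so that $\langle\mathcal Z,\dot{\mathcal Z}\rangle=0$. Choose smooth frames with $L_k^\dagger\dot L_k=0$ and $\dot R_kR_k^\dagger=0$. For example, if $\Pi$ is the projector onto the column space, solve $\dot L_k=(\dot\Pi\Pi-\Pi\dot\Pi)L_k$.

Differentiating $L_k=(I\otimes L_{k-1})\mathrm L(U_k)$ gives $\mathrm L(U_k)^\dagger\mathrm L(\dot U_k)=0$. Lemma 2.1, with $\rho_k=\Sigma_k\Sigma_k^\dagger$, and its mirror image yield

$$\|\dot{\mathcal Z}\|^2=\sum_k\|\dot U_k\Sigma_k\|^2=\sum_k\|\Sigma_{k-1}\dot V_k\|^2.\tag{4.2}$$

Fix one of the $m$ sites and define

$$a=\|\dot US\|,\qquad b=\|T\dot V\|,\qquad\ell(t)=\int_0^t\|\dot C\|.$$

Our aim is to show that $C$ cannot travel far unless $a$ or $b$ is large. A subscript $0$ now denotes the value at $t=0$.

The two terms of $\dot C=\dot US+U\dot S$ are orthogonal, so $\|\dot S\|\le\dot\ell$. Together with $(U-U_0)S_0=U(S_0-S)+C-C_0$, this gives

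$$\|C-C_0\|\le\ell,\qquad\|S-S_0\|\le\ell,\qquad\|U-U_0\|\le2\ell/\sigma.\tag{4.3}$$

**Motion of the overlap.** Put $J=C\star V_0$, so that $J_0=T_0$. Then

$$\dot J=(\dot US)\star V_0+(U_0\dot S)\star V_0+((U-U_0)\dot S)\star V_0 .$$

The first term has norm at most $a$.

For the second term, the choice of frames gives $\langle S,\dot S\rangle=r\langle\mathcal Z,\dot{\mathcal Z}\rangle=0$. Hence $|\langle S_0,\dot S\rangle|\le\ell\dot\ell$. Split $\dot S$ along $S_0$ and its orthogonal complement, and use $(U_0S_0)\star V_0=T_0$ and condition 2. The second term then has norm at most $(\kappa+\ell/\sqrt r)\dot\ell$.

For the third term, let $B$ be a core and let $H$ be a matrix with $\|H\|=1$. Then $\langle H,(B\dot S)\star V_0\rangle=\langle HV_0\dot S^\dagger,B\rangle$. By condition 3,

$$\|HV_0\dot S^\dagger\|^2=\operatorname{tr}\Big(H^\dagger H\,\big[(V_0\dot S^\dagger\dot S)\star V_0\big]\Big)\le(\kappa+1/r)\dot\ell^{\,2}.$$

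Take $B=U-U_0$ and use (4.3). Adding the three bounds gives

$$\|\dot J\|\le a+\Big(\kappa+\frac{3\ell}\sigma\sqrt{\kappa+1/r}\Big)\dot\ell.\tag{4.4}$$

**Motion of the center core.** By separation, the curve $C(t)$ has length at least $\sqrt r\ge2M$. Let $t_*$ be the first time at which $\ell=M$, and put $\alpha=\int_0^{t_*}a$ and $\beta=\int_0^{t_*}b$. By (4.4), $\int_0^{t_*}\|\dot J\|\le\alpha+\delta$. The singular values of $J$ on $[0,t_*]$ are therefore at least $\mu=\sigma-\alpha-\delta$.

Suppose that $\mu>0$, and set $G=\dot TT^{-1}$. From $\dot C=GC+T\dot V$ we get

$$\|GJ\|\le\|\dot J\|+b,\qquad\|G\|\le\|GJ\|/\mu .$$

The map $B\mapsto(B\star V_0)V_0$ is an orthogonal projection that fixes $C_0$. Thus $\|C-JV_0\|\le\ell$. Since $\mu\le1$, it follows that

$$\dot\ell\le b+\|GC\|\le b+\|GJ\|+\ell\|G\|\le\frac{1+\ell}\mu\big(\|\dot J\|+2b\big).$$

Dividing by $1+\ell$ and integrating gives $\mu\Lambda\le\alpha+\delta+2\beta$. This inequality is trivial when $\mu\le0$. In both cases,

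$$(1+\Lambda)\alpha+2\beta\ge\sigma\Lambda-(1+\Lambda)\delta.\tag{4.5}$$

**Summation.** Apply (4.5) also to the reversed curve. The two time intervals have disjoint interiors because $C(t)$ has length at least $2M$. Over the whole curve, each of the $m$ sites therefore satisfies

$$\int\big((1+\Lambda)a+2b\big)\ge2\big(\sigma\Lambda-(1+\Lambda)\delta\big).$$

By (4.2) and the Cauchy–Schwarz inequality, the sums of $a$ and of $b$ over these sites are each at most $\sqrt{mr}\,\|\dot{\mathcal Z}\|$. Summing over the sites proves (4.1). ∎

If $\sigma\to1$, $\kappa\to0$, and $r\to\infty$, then $\delta\to0$ for every fixed $M$. Since $M$ can be arbitrarily large, Proposition 4.2 then gives

$$\text{length}\ \ge\ (2-o(1))\sqrt{m/r}.\tag{4.6}$$

### 4.3. Explicit tensors

We use matrix product states built from quantum expanders, an idea due to Hastings [4]. The passage from a spectral gap in a group to a quantum expander follows Harrow [5].

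The required gap is a theorem of Lubotzky, Phillips, and Sarnak [11]. Let $g_1,g_2,g_3$ be the rotations by $\arccos(-3/5)$ about the coordinate axes. Then $\sum_j(g_j+g_j^{-1})$ acts on the mean-zero functions in $L^2(\mathbb S^2)$ with norm $2\sqrt5$.

**Lemma 4.3.** *For all $r,p\ge1$, there are $3p$ cores of size $r\times2\times r$ with the following property. Their product $A$, a core with $8^p$ slices, is left- and right-orthogonal and satisfies*

$$\|(A\Gamma)\star A\|\le(15/16)^{p/2}\|\Gamma\|\qquad\text{whenever }\operatorname{tr}\Gamma=0.$$

*Proof.* Lift $g_j$ to $\mathrm{SU}(2)$, and let $W_j$ be its image in the irreducible unitary representation of dimension $r$. By the Clebsch–Gordan rule, the conjugation action on traceless matrices is the sum of the spaces of spherical harmonics of degrees $1,\dots,r-1$.

The core $A_j=(I,W_j)/\sqrt2$ is left- and right-orthogonal. Put $\Phi_j\Gamma=(A_j\Gamma)\star A_j=(\Gamma+W_j\Gamma W_j^\dagger)/2$. For traceless $\Gamma$,

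$$\sum_{j=1}^3\|\Gamma-\Phi_j\Gamma\|^2\ge\frac{6-2\sqrt5}4\|\Gamma\|^2\ge\frac38\|\Gamma\|^2.$$

Let $\Gamma_0=\Gamma$ and $\Gamma_j=\Phi_j\Gamma_{j-1}$. The parallelogram law gives

$$\Delta:=\|\Gamma\|^2-\|\Gamma_3\|^2=\sum_{j=1}^3\|\Gamma_j-\Gamma_{j-1}\|^2.$$

Since $\mathrm{id}-\Phi_j$ has norm at most one, $\|\Gamma-\Phi_j\Gamma\|\le\sum_{i\le j}\|\Gamma_i-\Gamma_{i-1}\|\le\sqrt{j\Delta}$. Hence $6\Delta\ge\frac38\|\Gamma\|^2$, which means $\|\Gamma_3\|^2\le\frac{15}{16}\|\Gamma\|^2$. Repeat the sequence $A_3,A_2,A_1$ a total of $p$ times. ∎

**Theorem 4.4.** *For all $n,d\ge2$ and $r\ge1$,*

$$\operatorname{diam}\mathcal N_{\mathbf r}\ge\max\big\{\pi,\ \tfrac1{520}\sqrt{d/r}\big\}.$$

*Moreover, $\operatorname{diam}\mathcal N_{\mathbf r}=(2+o(1))\sqrt{d/r}$ as $\min\{n,r,d/r\}\to\infty$.*

*Proof.* Antipodal points give the bound $\pi$, so we may assume that $d\ge264r$. Take $p=43$ in Lemma 4.3, so that $(15/16)^{p/2}\le1/4$.

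Append the core $(I,0)$ or the core $(0,I)$ to these $129$ cores, and pad with zero slices if $n>2$. This gives two blocks $A'$ and $A''$ on $130$ modes, whose nonzero slices have disjoint index sets. With $m=\lfloor(d-2r)/130\rfloor\ge d/260$ copies of each block, define

$$\mathcal X=r^{-1/2}[\![L,A',\dots,A',R]\!],\qquad\mathcal Y=r^{-1/2}[\![L,A'',\dots,A'',R]\!].$$

Here $L$ occupies the first $r$ modes, and its $r$ columns are distinct standard basis vectors. The rows of $R$ are chosen likewise on the remaining modes, of which there are at least $r$. Both tensors have norm one and all ranks at most $r$, so they lie in the closure of $\mathcal N_{\mathbf r}$.

Regard each of the $m+2$ blocks as a single mode. Let $\mathcal N'$ be the corresponding manifold of unit tensors of TT rank $(1,r,\dots,r,1)$. It contains $\mathcal N_{\mathbf r}$, $\mathcal X$, and $\mathcal Y$. Its distance is continuous and is at most $\operatorname{dist}$ on $\mathcal N_{\mathbf r}$. Consequently,

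$$\operatorname{diam}\mathcal N_{\mathbf r}\ge\operatorname{dist}_{\mathcal N'}(\mathcal X,\mathcal Y).$$

At each of the $m$ interior sites, there are frames with $S=T=I$ and $U=V=C$ equal to $A'$ for $\mathcal X$ and to $A''$ for $\mathcal Y$. Conditions 1 and 2 hold with $\sigma=1$ and $\kappa=1/4$. Condition 3 follows by splitting $P$ into $(\operatorname{tr}P)I/r$ and a traceless part, whose norm is at most $\operatorname{tr}P$. The disjoint index sets put the center cores at distance $\sqrt{2r}$ in all frames.

For $M=1/10$, we have $0.0953<\Lambda<0.0954$ and $\delta<0.042$. The bound (4.1) is then at least $\frac1{32}\sqrt{m/r}\ge\frac1{520}\sqrt{d/r}$.

For the asymptotic statement, let $p$ be the largest integer with $2\cdot8^p\le n$. Define $A'$ and $A''$ on a single mode by placing the slices of $A$ on two disjoint index sets. The same argument applies with $m=d-2r$ and $\kappa=(15/16)^{p/2}\to0$. Combine (4.6) with Theorem 3.4. ∎

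## 5. Distance between random tensors

In the regime of the sharp constant, nearly diametral pairs are typical.

**Theorem 5.1.** *Let $\mathcal X,\mathcal Y$ be the normalizations of two independent tensor trains with bond sizes $\mathbf r$ and i.i.d. standard complex Gaussian core entries. As $\min\{n,r,d/r\}\to\infty$,*

$$\operatorname{dist}(\mathcal X,\mathcal Y)\big/\sqrt{d/r}\ \longrightarrow\ 2\qquad\text{in probability.}$$

*Proof.* Almost surely $\mathcal X,\mathcal Y\in\mathcal N_{\mathbf r}$, so Theorem 3.4 gives the upper bound.

Rescale the entries to have variance $1/(nr)$. Fix a site $4r\le k\le d-4r$, and let $A$ and $B$ be the two Gaussian cores there. Below, $c,c'>0$ are absolute constants, all estimates are uniform in $k$, and $o(1)$ refers to operator norms.

**Transfer operators.** We use Pisier's moment argument [14]; see also [10]. Let $H=\sum_iA(i)\otimes\overline{B(i)}$, and put

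$$w(\mathbf i)=\mathbb E\operatorname{tr}\big(A(i_1)A(i_2)^\dagger\cdots A(i_{2r-1})A(i_{2r})^\dagger\big).$$

Wick's formula gives $0\le w(\mathbf i)\le w(1,\dots,1)$. The Gaussian matrix $F=\sum_iA(i)$ has entries of variance $1/r$, so $\mathbb E\operatorname{tr}(FF^\dagger)^r\le c^r$ by the standard tail bound for $\|F\|_2$ [16, Section 4.4]. Therefore

$$\mathbb E\operatorname{tr}(HH^\dagger)^r=\sum_{\mathbf i}w(\mathbf i)^2\le w(1,\dots,1)\sum_{\mathbf i}w(\mathbf i)=n^{-r}\big(\mathbb E\operatorname{tr}(FF^\dagger)^r\big)^2,$$

and $\mathbb E\|H\|_2=O(n^{-1/2})$.

The map $\Gamma\mapsto(A\Gamma)\star A$ has mean $\mathcal D:\Gamma\mapsto(\operatorname{tr}\Gamma)I/r$. By Jensen's inequality, its expected distance from $\mathcal D$ is at most

$$\mathbb E\Big\|\sum_i\big(A(i)\otimes\overline{A(i)}-B(i)\otimes\overline{B(i)}\big)\Big\|_2\le2\,\mathbb E\|H\|_2 .$$

The last step replaces $(A,B)$ by the identically distributed pair $(A+B,A-B)/\sqrt2$. With probability $1-o(1)$, we thus have $H=o(1)$, and the map equals $\mathcal D+o(1)$.

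**Gram matrices.** For $j\ge r$, let $P_j=X_{\le j}^\dagger X_{\le j}$ be the Gram matrix of the left interface of the Gaussian train. Put $y_j=r\|P_j\|_2/\operatorname{tr}P_j$. For $r<j\le k$, condition on $P_{j-1}$ and scale it to have trace $r$. Note that $1\le y_{j-1}\le r$.

For a unit vector $v$, the variable $v^\dagger P_jv$ is a weighted sum of independent exponential variables of mean one. The weights sum to one and are at most $y_{j-1}/(nr)$. Likewise, $\operatorname{tr}P_j$ is such a sum with weights at most one and total weight $r$. Bernstein's inequality, with a union bound over a $1/4$-net of size $9^{2r}$ [16, Sections 2.8 and 4.4], gives

$$\|P_j-I\|_2\le c\,y_{j-1}/\sqrt n,\qquad\operatorname{tr}P_j\ge r/2,\tag{5.1}$$

except with probability $O(e^{-c'r})$.

For large $n$, (5.1) implies $y_j\le2+y_{j-1}/2$. After $r$ such steps we have $y_j\le5$. One more step shows that $P_{k-1}$ is a positive multiple of $I+o(1)$, except with probability $O(re^{-c'r})$. Applying (5.1) with $P_{j-1}=I$ also gives $\mathrm L(A)^\dagger\mathrm L(A)=I+o(1)$. The mirror statements hold for the right interface and for $A\star A$.

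**Mixing and separation.** Assume that all these events hold for both tensors. Orthonormalize the two interfaces next to site $k$ by the inverse square roots of their Gram matrices. The center core of $\mathcal X$ then has the form

$$(I+o(1))\,A\,(I+o(1)).$$

Choose the remaining frames so that $S,T\succ0$. Since $S^2=\mathrm L(C)^\dagger\mathrm L(C)$ and $T^2=C\star C$, we have $S,T=I+o(1)$. Hence $U$ and $V$ also have the displayed form.

It follows that both $\Gamma\mapsto(U\Gamma)\star V$ and $\Gamma\mapsto(V\Gamma)\star V$ equal $\mathcal D+o(1)$. If $\langle S,\Gamma\rangle=0$, then

$$\|\mathcal D\Gamma\|=|\langle I-S,\Gamma\rangle|/\sqrt r=o(1)\|\Gamma\|.$$

If $P\succeq0$, then $\|\mathcal DP\|_2=(\operatorname{tr}P)/r$ and $\|P\|\le\operatorname{tr}P$. Thus $\mathcal X$ is $(1-o(1),o(1))$-mixing at $k$, and so is $\mathcal Y$.

In arbitrary frames, the inner product of the two center cores has the form $\langle A,F_1BF_2\rangle$ with $\|F_1\|_2,\|F_2\|_2\le1+o(1)$. Its modulus is at most $\|H\|_2\|F_1\|\|F_2\|=o(r)$. Both center cores have squared norm $r$, so the tensors are separated at $k$.

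Each site in the range therefore satisfies the hypotheses of Proposition 4.2 with probability $1-o(1)$. By Markov's inequality, $(1-o(1))d$ sites satisfy them with probability $1-o(1)$. The lower bound follows from (4.6). ∎

## 6. Conclusion

For complex tensor trains with equal mode sizes and ranks capped at $r$, the NTT manifold has diameter of order $1+\sqrt{d/r}$. When $n$, $r$, and $d/r$ all grow, the leading constant is $2$, both in the worst case and for Gaussian pairs. Asymptotically, the whole distance is then the cost of freeing one unit of rank at each end of the route.

We have not determined the best constant when $n$ or $r$ stays fixed, and the factor $1/520$ is not optimized. Real tensors, for which the perturbation in Lemma 2.2 is unavailable, also remain open, as do general rank profiles.

## References

[1] J. Anandan and Y. Aharonov, *Geometry of quantum evolution*, Phys. Rev. Lett., 65 (1990).

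[2] A. Edelman, T. A. Arias, and S. T. Smith, *The geometry of algorithms with orthogonality constraints*, SIAM J. Matrix Anal. Appl., 20 (1998).

[3] J. Haegeman, M. Mariën, T. J. Osborne, and F. Verstraete, *Geometry of matrix product states: metric, parallel transport, and curvature*, J. Math. Phys., 55 (2014).

[4] M. B. Hastings, *Entropy and entanglement in quantum ground states*, Phys. Rev. B, 76 (2007).

[5] A. W. Harrow, *Quantum expanders from any classical Cayley graph expander*, arXiv:0709.1142.

[6] S. Holtz, T. Rohwedder, and R. Schneider, *On manifolds of tensors of fixed TT-rank*, Numer. Math., 120 (2012).

[7] S. Jacobsson, *A homogeneous geometry of low-rank tensors*, arXiv:2512.13594.

[8] S. Jacobsson, L. Swijsen, J. Van der Veken, and N. Vannieuwenhoven, *Warped geometries of Segre–Veronese manifolds*, arXiv:2410.00664.

[9] D. Kerner, H. M. Pedersen, and M. A. S. Ruas, *Lipschitz normal embeddings in the space of matrices*, arXiv:1703.04520.

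[10] C. Lancien and D. Pérez-García, *Correlation length in random MPS and PEPS*, Ann. Henri Poincaré, 23 (2022).

[11] A. Lubotzky, R. Phillips, and P. Sarnak, *Hecke operators and distributing points on the sphere I*, Comm. Pure Appl. Math., 39 (1986).

[12] I. V. Oseledets, *Tensor-train decomposition*, SIAM J. Sci. Comput., 33 (2011).

[13] R. Peng, C. Zhu, B. Gao, X. Wang, and Y.-x. Yuan, *Normalized tensor train decomposition*, arXiv:2511.04369.

[14] G. Pisier, *Quantum expanders and geometry of operator spaces*, J. Eur. Math. Soc., 16 (2014).

[15] A. Rosana and O. T. P. Schmidt, *Degree of tensor train varieties via integral geometry*, arXiv:2606.11847.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
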